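# Distributed Uplink Power Control without Step Sizes: The Optimal Worst-Case Rate under Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hande, Rangan, Chiang and Wu gave a distributed load-spillage algorithm for utility-optimal SIR assignment. Their convergence theorem requires sufficiently small step sizes and gives no rate. This paper determines how fast the power-constrained problem can be solved by any algorithm that exchanges messages between interfering links. We assume that the curvature $-\gamma U''/U'$ of every utility lies in $[a,b]$, with $1\le a\le b<\infty$, and that the rise over thermal at the optimum is at most a known $\kappa$. Error is measured at the worst link, over networks of all sizes with a given bound on the initial error. The best possible error after $t$ rounds decays geometrically, at a rate that we compute exactly, if $(b-3)(\kappa-1)<a$. It is of order $1/t$ at equality and stays bounded away from zero otherwise. One asynchronous iteration, with no step size and no inner loop, is optimal up to a constant factor in all three regimes.**

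We also remove step-size tuning for all increasing, continuously differentiable utilities that are concave in log-SIR. In a connected network, a two-loop algorithm converges under power constraints, interference constraints, or both, provided its inner errors are summable. A single-loop algorithm using pilot powers solves the spectral-radius formulation for each fixed bound $\rho$ whenever an optimum exists.

## I. Introduction

In a cellular data network, the Signal-to-Interference Ratio (SIR) of each link is a design variable. The algorithm of Foschini and Miljanic [2] and the framework of Yates [3] explain how to reach given SIR targets. Choosing the targets is harder, because interference couples the choices of all mobile stations.

Hande, Rangan, Chiang and Wu [1] addressed this problem by giving each link a *load* and a *spillage*, the latter computable from base station broadcasts. Their main result [1, Theorem 4] states that a load and price iteration maximizes network utility, under either power or interference constraints, if two step sizes are small enough. A companion result [1, Theorem 3] treats a spectral radius bound $\rho$ in the limit $\rho\to1$. These theorems do not say how small the steps must be, how many rounds are needed, or whether that number grows with the network.

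Three lines of earlier work bear on these questions. The first is interference pricing. Huang, Berry and Honig [4] proved global asynchronous convergence, with no step size, for utilities with curvature within $[1,2]$. Theirs is the closest earlier result. Our Algorithm 1 is their power and price update, with both quantities refreshed from one measurement and with that measurement clipped.

The second line uses gradient steps or damping. Examples are the adjoint-network method of [5] and the iteration of Karamad, Adve and Chow [6]. The latter allows any finite curvature bound $b$, but needs damping below $1/(2b-1)$, and its linear convergence is proved locally. Recent work develops subgradient projections onto spectral radius constraints [7] and primal-dual iterations for interference functions [8]. Logarithmic metrics, which we also use, give rates for standard interference mappings in [9], [10].

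The third line concerns locality. Decay of sensitivity with graph distance is studied in [11], [12], and indistinguishable instances give distributed lower bounds in [13]. We know of no earlier matching upper and lower bounds for SIR assignment.

Our starting point is that a link below its power limit never amplifies relative errors in its inputs. A link at its limit can multiply an interference error by $b-2$. Following these two effects gives a two-dimensional error recursion, and we construct networks in which the same recursion describes the true sensitivity of the optimum. The results are as follows.

- *Matching bounds under power constraints.* For curvature in $[a,b]\subset[1,\infty)$ and rise over thermal at most $\kappa$ at the optimum, Algorithm 1 has error at most an explicit $E_t$ after $t$ rounds. No algorithm can guarantee less than $E_{t+1}/2$ on this class (Theorems 1 and 2).
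- *A sharp threshold.* On this class, convergence uniform over network size is possible if and only if $(b-3)(\kappa-1)\le a$ (Theorem 3).
- *A wider range for undamped pricing.* Under power constraints and curvature in $[1,3]$, convergence is global and geometric on every network. This covers all utilities simulated in [1] (Corollary 1).
- *No step-size tuning for general utilities.* Theorem 4 handles power and interference constraints together, using an inner loop. Theorem 5 handles each fixed $\rho$ for which an optimum exists. Neither needs an upper bound on curvature.

Section II gives the model. Section III treats power constraints, and Section IV treats the other formulations. Supporting calculations are in the Appendices.

## II. System Model and Optimality

### A. System Setup

We use the notation of [1]. There are $M$ links, a nonnegative gain matrix $\mathbf G$ with zero diagonal, and a noise vector $\boldsymbol\eta\succ0$. Received powers $\mathbf p\succ0$ produce interference and SIRs
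$$\mathbf q(\mathbf p)=\mathbf G\mathbf p+\boldsymbol\eta,\qquad \gamma_i=p_i/q_i .$$
The ratio $q_i/\eta_i$ is the *rise over thermal* (ROT). Feasible SIR vectors correspond one-to-one to power vectors, so we maximize
$$f(\mathbf p)=\sum_iU_i\big(p_i/q_i(\mathbf p)\big).$$
*Case P* imposes $\mathbf p\preceq\mathbf p^m$, and *Case Q* imposes $\mathbf q(\mathbf p)\preceq\mathbf q^m$. A load vector $\mathbf s\succ0$ has spillage $\mathbf r=\mathbf G^T\mathbf s$.

Logarithms are natural. Errors between positive vectors or scalars are measured by
$$d(\mathbf u,\mathbf v)=\max_i|\log u_i-\log v_i|.$$
A power error of $E$ gives an error of at most $2E$ in the achieved SIRs.

### B. Utility Functions

For $1\le a\le b\le\infty$ with $a$ finite, let $\mathcal U(a,b)$ consist of the continuously differentiable functions on $(0,\infty)$ with $U'>0$ and
$$a\le-\frac{\log U'(\gamma')-\log U'(\gamma)}{\log\gamma'-\log\gamma}\le b\qquad(\gamma\ne\gamma').\tag{1}$$
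For twice differentiable $U$, this says that the *curvature* $-\gamma U''/U'$, also called relative risk aversion, lies in $[a,b]$.

The class $\mathcal U(1,\infty)$ contains every strictly increasing, continuously differentiable utility that is concave in $\log\gamma$. All utilities below belong to it. Since $\gamma U'(\gamma)$ is positive and nonincreasing, $U'$ is a decreasing bijection of $(0,\infty)$.

*Lemma 1:* The function $f$ is concave in $\log\mathbf p$. It is strictly concave along every line that changes a coordinate $j$ for which column $j$ of $\mathbf G$ is nonzero. For a constant $C$,
$$f(\mathbf p)\le C+\sum_iU_i'(1)\log p_i.\tag{2}$$
Moreover,
$$\frac{\partial f}{\partial p_j}=\frac{U_j'(\gamma_j)}{q_j}-(\mathbf G^T\mathbf s)_j,\qquad\text{where } s_i=\frac{\gamma_iU_i'(\gamma_i)}{q_i}.\tag{3}$$
Case P has a unique optimum $\mathbf p^*$.

*Proof:* Each $\log q_i$ is a log-sum-exp function of $\log\mathbf p$ with a positive constant term. It is therefore convex, and strictly convex along lines that change some $p_j$ with $G_{ij}>0$. Composing $\log p_i-\log q_i$ with the strictly increasing concave function $y\mapsto U_i(e^y)$ proves the concavity claims.

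The inequalities $U_i(\gamma)\le U_i(1)+U_i'(1)\log\gamma$ and $\gamma_i\le p_i/\eta_i$ give (2). Differentiation gives (3).

By (2), the maximum in Case P is attained. Two maximizers agree on coordinates with nonzero columns, by strict concavity. On every other coordinate both equal the power limit, because $f$ is strictly increasing in it. ■

We write $\mathbf s^*$ for the loads (3) at $\mathbf p^*$.

## III. Distributed Power Control with Power Constraints

### A. The Joint Power-Load Response

Given interference $q>0$ and spillage $r\ge0$, define the *response* of link $i$ by
$$\gamma=\min\Big\{(U_i')^{-1}(qr),\ \frac{p_i^m}{q}\Big\},\qquad p=\gamma q,\qquad s=\frac{\gamma U_i'(\gamma)}{q},\tag{4}$$
where $(U_i')^{-1}(0)=\infty$. Call the input *free* if $U_i'(p_i^m/q)\le qr$, and *capped* if $U_i'(p_i^m/q)\ge qr$. A free input gives $U_i'(\gamma)=qr$ and $s=\gamma r$, which is the load-spillage relation of [1]. A capped input gives $p=p_i^m$.

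*Lemma 2:* The pair $(\mathbf p^*,\mathbf s^*)$ is the only fixed point of (4) with inputs $\mathbf q=\mathbf G\mathbf p+\boldsymbol\eta$ and $\mathbf r=\mathbf G^T\mathbf s$.

*Proof:* A pair is fixed exactly when $\mathbf s$ is given by (3) and, for each $i$, we have $p_i\le p_i^m$ and $U_i'(\gamma_i)\ge q_ir_i$, with equality in at least one. By (3), these are the KKT conditions. They are necessary and sufficient by Lemma 1. ■

For the rest of this section, fix $1\le a\le b<\infty$ and $\kappa>1$. Put
$$\theta=1-1/\kappa,\qquad h(E)=-\log(1-\theta+\theta e^{-E}).$$
The function $h$ is increasing, with $h(0)=0$, $h'(0)=\theta$ and $-\tfrac14\le h''<0$. Hence
$$\theta E-E^2/8\le h(E)\le\theta E\qquad(E\ge0).\tag{5}$$
The following sensitivity bounds are proved in Appendix A.

*Lemma 3:*

(a) Let $\hat q_i(\mathbf p)=\min\{q_i(\mathbf p),\kappa\eta_i\}$. If $d(\mathbf p,\mathbf p')\le E$, then $d(\hat q_i(\mathbf p),\hat q_i(\mathbf p'))\le h(E)$.

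(b) Let $U_i\in\mathcal U(a,b)$ and $0\le x\le y$. Suppose that $d(q,q')\le x$, and that either $d(r,r')\le y$ or $r=r'=0$. Then the two responses satisfy
$$d(p,p')\le\Big(1-\frac1a\Big)x+\frac ya,\qquad d(s,s')\le\max\Big\{\frac xb+\Big(1-\frac1b\Big)y,\ (b-2)x\Big\}.$$

### B. Algorithm and Error Bound

*Algorithm 1*—**Utility Maximization with Power Constraints:**

Initialize: Arbitrary $0\prec\mathbf p[0]\preceq\mathbf p^m$ and $\mathbf s[0]\succ0$.

1) Link $i$ measures $q_i$ and sets $\hat q_i=\min\{q_i,\kappa\eta_i\}$.
2) It computes its spillage $r_i=\sum_jG_{ji}s_j$.
3) It replaces $(p_i,s_i)$ by the response (4) to $(\hat q_i,r_i)$.

Continue: $t:=t+1$.

*Remarks:*

1) A round takes one interference measurement and one broadcast of base station loads, as in [1, Section III-B]. Every iterate satisfies the power limits.
2) Links may update at different times and read outdated values. Assign *generation* 0 to the initial values. A new value has generation one more than the least generation that it read, or infinite generation if it read nothing. After $t$ synchronous rounds, all current values have generation at least $t$. Generations tend to infinity whenever each link updates infinitely often and each value is read only finitely often.

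Define the monotone map
$$\Psi(E,F)=\left(\Big(1-\frac1a\Big)h(E)+\frac Fa,\ \ \max\Big\{\frac{h(E)}b+\Big(1-\frac1b\Big)F,\ (b-2)h(E)\Big\}\right).\tag{6}$$
Fix $D>0$ with $D\ge(b-2)h(D)$. Every $D>0$ qualifies when $b\le3$. Every sufficiently large $D$ qualifies in general, because $h<\log\kappa$. Set
$$(E_0,F_0)=(D,D),\qquad(E_{t+1},F_{t+1})=\Psi(E_t,F_t).$$
Since $\Psi(D,D)\preceq(D,D)$, both sequences are nonincreasing. The inequality $F_t\ge F_{t+1}\ge h(E_t)/b+(1-1/b)F_t$ then gives
$$h(E_t)\le F_t.\tag{7}$$

Let $\mathcal N=\mathcal N(a,b,\kappa,D)$ be the class of Case P instances of any size, together with initial values, such that
$$U_i\in\mathcal U(a,b),\qquad\mathbf q(\mathbf p^*)\preceq\kappa\boldsymbol\eta,\qquad d(\mathbf p[0],\mathbf p^*)\le D,\qquad d(\mathbf s[0],\mathbf s^*)\le D.$$

*Theorem 1:* On every instance in $\mathcal N$, and under any update schedule, values of generation at least $t$ in Algorithm 1 satisfy
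$$d(p_i,p_i^*)\le E_t,\qquad d(s_i,s_i^*)\le F_t.$$

*Proof:* Clipping has no effect at $\mathbf p^*$, so $(\mathbf p^*,\mathbf s^*)$ is a fixed point of the algorithm. We argue by induction over the updates. Suppose that an update reads values with errors at most $(E_t,F_t)$. Its clipped interference has error at most $h(E_t)$ by Lemma 3(a). Its spillage is a nonnegative linear combination of loads, so it has error at most $F_t$ or is identically zero.

By (7), Lemma 3(b) applies and bounds the new errors by $(E_{t+1},F_{t+1})$. Since the sequences are nonincreasing, the bounds for one generation also hold for all later ones. ■

### C. A Lower Bound for All Distributed Algorithms

Links $i$ and $j$ are *neighbors* if $G_{ij}>0$ or $G_{ji}>0$. The data of a link are its utility, noise, limits, initial values, and its row and column of $\mathbf G$.

In a *$t$-round algorithm*, the output of a link is any function of the data within $t$ hops, the link labels, and $M,a,b,\kappa,D$. Thus message length, memory and computation are unrestricted. Running Algorithm 1 for $t$ synchronous rounds is one example.

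*Theorem 2:* Every $t$-round algorithm has worst-case power error at least $E_{t+1}/2$ on $\mathcal N$. If it outputs SIR targets, their worst-case error is at least $h(E_t)/2$. Both bounds hold already for primitive gain matrices with $4(t+2)$ links and at most 11 neighbors per link.

*Proof:* We build two instances, I and II, that differ only at one end of a layered network. Fix $\kappa'\in(1,\kappa)$. Until the last step, $h$, $E_n$ and $F_n$ are computed with $\kappa'$ in place of $\kappa$. This decreases $h$, so the condition on $D$ and (7) remain valid. For a positive quantity $z$, write $\Delta z=\log z^{\rm I}-\log z^{\rm II}$.

*Step 1: The network.* Layer $n\in\{0,\dots,t+1\}$ has four links $P_n^\sigma,S_n^\sigma$, with $\sigma=\pm1$. All noises equal 1. A link $i$ in layer $n$ has utility $\delta^nV_i$, where $\delta>0$ will be small.

In layer 0, a link with sign $\sigma$ has $p_i^m=e^{\sigma D}$ in instance I and $p_i^m=1$ in instance II. Its utility satisfies $V_i'(\gamma)=(\gamma/p_i^m)^{-a}$, and its designated mode is capped. All other data will be common to the two instances.

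A link $i$ in layer $n\ge1$ has $V_i'(\gamma)=\gamma^{-R_i}$, a designated mode, an interferer $j(i)$, and a victim $k(i)$:

| Link $i$ | $R_i$ | Mode | $j(i)$ | $k(i)$ |
|---|---|---|---|---|
| $P_n^\sigma$ | $a$ | free | $P_{n-1}^{\sigma}$ | $S_{n-1}^{-\sigma}$ |
| $S_n^\sigma$, first type | $b$ | free | $P_{n-1}^{-\sigma}$ | $S_{n-1}^{\sigma}$ |
| $S_n^\sigma$, second type | $b$ | capped | $P_{n-1}^{\sigma}$ | $S_{n-1}^{\sigma}$ |

For $n\le t$, use the first type if the first term of the maximum in (6) equals $F_n$, and the second type otherwise. In layer $t+1$, use the second type.

Set $G_{i,j(i)}=\beta_i$, to be chosen below, and $G_{k(i),i}=\delta$. All remaining gains between distinct links in equal or adjacent layers are $\delta^2$, and all others are zero. This matrix is primitive and has the stated degree bound.

For a link in layer $n$, put $\tilde s_i=\delta^{-n}s_i$ and $\tilde r_i=\delta^{-n}r_i$. The fixed-point equations say that $(p_i,\tilde s_i)$ is the response, for utility $V_i$, to
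$$q_i=1+\beta_ip_{j(i)}+\delta(\cdots),\qquad\tilde r_i=\tilde s_{k(i)}+\delta(\cdots).\tag{8}$$
Here the omitted factors are polynomials in $\delta,\mathbf p,\tilde{\mathbf s}$. In layer 0, the terms containing $j(i)$ and $k(i)$ are absent.

*Step 2: The equations at $\delta=0$.* These can be solved one layer at a time. We choose the remaining data so that
$$\Delta p_{P_n^\sigma}=\sigma E_n\quad(n\le t+1),\qquad\Delta\tilde s_{S_n^\sigma}=\sigma F_n\quad(n\le t).\tag{9}$$
In layer 0 we have $q_i=1$, $\tilde r_i=0$ and $p_i=\tilde s_i=p_i^m$, so (9) holds.

Suppose layer $n-1$ is solved, and write $x=h(E_{n-1})$ and $y=F_{n-1}$. For $i$ in layer $n$, choose
$$\beta_i=\frac{\kappa'-1}{\max\{p^{\rm I}_{j(i)},\,p^{\rm II}_{j(i)}\}}.$$
The two values of $q_i$ are then $\kappa'$ and $1+(\kappa'-1)e^{-E_{n-1}}=\kappa'e^{-x}$. Thus $\Delta q_i=\pm x$, with the sign of $j(i)$. Likewise $\Delta\tilde r_i=\pm y$, with the sign of $k(i)$.

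Choose $p_i^m$ strictly above both values of $q_i(V_i')^{-1}(q_i\tilde r_i)$ if $i$ is designated free, and strictly below both if it is designated capped. The responses are
$$\text{free: }\ p=q^{1-1/R}\tilde r^{-1/R},\quad\tilde s=q^{-1/R}\tilde r^{1-1/R};\qquad\text{capped: }\ p=p^m,\quad\tilde s=(p^m)^{1-R}q^{R-2}.$$
The three rows of the table therefore give, respectively,
$$\Delta p=\sigma\Big[\Big(1-\frac1a\Big)x+\frac ya\Big],\qquad\Delta\tilde s=\sigma\Big[\frac xb+\Big(1-\frac1b\Big)y\Big],\qquad\Delta\tilde s=\sigma(b-2)x.$$
This proves (9). The capped link $S_{t+1}^{+1}$ also has $|\Delta\gamma|=h(E_t)$. By Lemma 3(b) and (7), every link in layer $n$ has $|\Delta p|\le E_n\le D$ and $|\Delta\tilde s|\le F_n\le D$.

*Step 3: Positive $\delta$.* In each instance, use each link's designated formula to write the equations as $\mathbf z=\Phi(\mathbf z,\delta)$, with $\mathbf z=(\mathbf p,\tilde{\mathbf s})$. The map $\Phi$ is smooth near the solution from Step 2. At $\delta=0$, each layer depends only on its predecessor. Hence $\partial\Phi/\partial\mathbf z$ is nilpotent, and $\mathbf I-\partial\Phi/\partial\mathbf z$ is invertible.

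The implicit function theorem gives solutions for small $\delta>0$ that converge to those of Step 2. The mode inequalities and the inequalities $q_i<\kappa$ are strict at $\delta=0$, so they persist. By Lemma 2, these solutions are the optima of the two instances.

Give both instances the same initial values, namely the componentwise geometric means of their optimal powers and loads, with one exception: set $p_i[0]$ to the smaller of the two power limits in layer 0. The initial powers are then feasible in both instances. For small $\delta$ all initial errors are at most $D$, so both instances belong to $\mathcal N$.

*Step 4: Indistinguishability.* Layer $t+1$ is more than $t$ hops from layer 0. Its links therefore give the same outputs in both instances. By the triangle inequality, each such output has, in one instance, an error of at least half the distance between the two optimal values. Apply this to the power of $P_{t+1}^{+1}$ and the SIR of $S_{t+1}^{+1}$. Finally, let $\delta\to0$ and then $\kappa'\to\kappa$. ■

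The construction uses widely separated utility weights and gains. It does not exclude faster algorithms for narrower classes of networks or for averaged error measures.

### D. The Optimal Rate and the Threshold

Let $\omega_1$ and $\omega_2$ be the larger roots of, respectively,
$$\big(aw-(a-1)\theta\big)(bw-b+1)=\theta,\qquad\big(aw-(a-1)\theta\big)w=\theta\max\{b-2,0\}.\tag{10}$$
Put $\omega=\max\{\omega_1,\omega_2\}$ and $m=a\omega-(a-1)\theta$. The next lemma is proved in Appendix B.

*Lemma 4:* We have $m>0$, and $\omega-1$ has the sign of $(b-3)(\kappa-1)-a$. For all $t$,
$$E_t\le D\max\{1,1/m\}\,\omega^t.\tag{11}$$
As $t\to\infty$, $E_t$ is $\Theta(\omega^t)$ if $\omega<1$, $\Theta(1/t)$ if $\omega=1$, and $\Theta(1)$ if $\omega>1$.

Let $e_t$ be the infimum, over all $t$-round algorithms, of the worst-case power error on $\mathcal N$. We can now state the main result.

*Theorem 3:* Let $1\le a\le b<\infty$, $\kappa>1$, and $D>0$ with $D\ge(b-2)h(D)$. On $\mathcal N(a,b,\kappa,D)$ we have $E_{t+1}/2\le e_t\le E_t$, and
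$$e_t=\begin{cases}\Theta(\omega^t)\ \text{ with }\omega<1,&\text{if }(b-3)(\kappa-1)<a,\\ \Theta(1/t),&\text{if }(b-3)(\kappa-1)=a,\\ \Theta(1),&\text{if }(b-3)(\kappa-1)>a.\end{cases}$$
The implied constants depend only on $a,b,\kappa,D$. For every $t$, the worst-case error of Algorithm 1 is within a factor $2aD/h(D)$ of $e_t$.

*Proof:* Theorems 1 and 2 give the two-sided bound, and Lemma 4 gives the three regimes. By (6), (7) and concavity of $h$,
$$E_{t+1}\ge\frac{F_t}a\ge\frac{h(E_t)}a\ge\frac{h(D)}{aD}E_t,$$
which proves the last claim. ■

*Corollary 1:* In Case P, let all utilities lie in $\mathcal U(1,3)$. Suppose that the ROT at the optimum is at most $\kappa$ and that the initial power and load errors are at most $D$. After $t$ synchronous rounds of Algorithm 1,
$$d(\mathbf p[t],\mathbf p^*)\le\frac32D\Big(1-\frac1{4\kappa}\Big)^t.$$
If clipping is omitted, the same bound holds for any $\kappa>1$ with $\mathbf q(\mathbf p^m)\preceq\kappa\boldsymbol\eta$. The resulting iteration has no parameters and converges geometrically on every network.

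*Proof:* Here $\omega_1=(1+\sqrt{4-3/\kappa})/3\le1-1/(4\kappa)$ and $\omega_2=\sqrt\theta\le1-1/(2\kappa)$. Also $m=\omega\ge2/3$, so (11) gives the bound. If $\mathbf q(\mathbf p^m)\preceq\kappa\boldsymbol\eta$, clipping never acts. ■

Appendix C shows that the $\alpha$-fair rate utilities of [1], for $\alpha\ge1$, lie in $\mathcal U(1,\max\{\alpha,2\})$. The pseudo-linear utility, with the bandwidth share simulated there, lies in $\mathcal U(1,2)$. Table I evaluates (10) at the two ends of the ROT range quoted in [1].

TABLE I. THE FACTOR $\omega$

| Curvature range | $\kappa=2$ (3 dB) | $\kappa=10$ (10 dB) |
|---|---|---|
| $[1,1]$ | 0.707 | 0.949 |
| $[1,2]$ | 0.809 | 0.966 |
| $[1,3]$ | 0.860 | 0.975 |
| $[1,4]$ | 1 (error of order $1/t$) | 1.342 (no uniform convergence) |

## IV. Utility Maximization with General Curvature

### A. Power and Interference Constraints

We now allow any utilities in $\mathcal U(1,\infty)$ and any finite family of constraints $g_k(\mathbf p)\le1$. Each $g_k$ is either $p_i/p_i^m$, or $q_i(\mathbf p)/q_i^m$ with $q_i^m>\eta_i$. We assume that $\mathbf G$ has no zero column and that every $p_j$ appears with a positive coefficient in some constraint. Both assumptions hold in Cases P and Q for the primitive matrices of [1].

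The amplification in Lemma 3 comes only from capped inputs, so we replace the limits by prices $\boldsymbol\nu\succ0$. Consider the iteration
$$\mathbf q=\mathbf G\mathbf p+\boldsymbol\eta,\quad\mathbf r=\mathbf G^T\mathbf s+\boldsymbol\nu,\quad\gamma_i=(U_i')^{-1}(q_ir_i),\quad(p_i,s_i)\leftarrow(\gamma_iq_i,\gamma_ir_i).\tag{12}$$

*Lemma 5:* The function $f(\mathbf p)-\boldsymbol\nu^T\mathbf p$ has a unique maximizer $\mathbf p(\boldsymbol\nu)$. From every positive start, the powers in (12) converge to it, geometrically in the generation number.

*Proof:* Existence follows from (2), and uniqueness from strict concavity in $\log\mathbf p$. By (3), the maximizer and its loads form a fixed point of (12). Let $\vartheta<1$ be the largest of the numbers $1-\eta_i/q_i$ and $1-\nu_i/r_i$ at that point.

Suppose an update reads values with errors at most $E$. The ratios of its $q_i$ and $r_i$ to their fixed-point values lie between $1-\vartheta+\vartheta e^{-E}$ and $1-\vartheta+\vartheta e^{E}$. The product of these endpoints is at least 1, so both input errors are at most $\log(1+\vartheta(e^E-1))$.

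By the free-response identity (18) in Appendix A, the output errors obey the same bound. Thus the bound on $e^E-1$ contracts by $\vartheta$ in each generation. ■

We update prices by the exponential method of multipliers [14]. That method and its entropy argument are classical. Lemma 5 supplies a distributed solver for its subproblem that needs no step size.

*Algorithm 2*—**Utility Maximization with Power and Interference Constraints:**

Initialize: Arbitrary multipliers $\boldsymbol\lambda^0\succ0$.

1) Set $\boldsymbol\nu^n=\sum_k\lambda_k^n\nabla g_k$.
2) Run (12) to obtain $\hat{\mathbf p}^n$ with $d(\hat{\mathbf p}^n,\mathbf p(\boldsymbol\nu^n))\le\epsilon_n$.
3) Set $\lambda_k^{n+1}=\lambda_k^n\,g_k(\hat{\mathbf p}^n)$.

Continue: $n:=n+1$.

*Remarks:*

1) The gradients $\nabla g_k$ are constant and $\boldsymbol\nu^n\succ0$. Step 1 adds power prices to spillages and interference prices to broadcast loads, as in [1, (27), (28)].
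2) The analysis in [1] assumes that an inner power loop has converged. Our inner loop also exchanges loads, and it reaches any tolerance $\epsilon_n>0$ in finitely many rounds. Intermediate powers may violate the constraints.

*Theorem 4:* Under the assumptions of this subsection, the problem has a unique optimum $\mathbf p^*$. If $\sum_n\epsilon_n<\infty$, then $\hat{\mathbf p}^n\to\mathbf p^*$. If all $\epsilon_n=0$, the componentwise geometric mean $\bar{\mathbf p}^N$ of the first $N$ iterates satisfies
$$f(\mathbf p^*)-f(\bar{\mathbf p}^N)\le\frac{\|\boldsymbol\lambda^0\|_1}N,\qquad\log g_k(\bar{\mathbf p}^N)\le\frac1N\log\frac{\Lambda}{\lambda_k^0},\tag{13}$$
where $\Lambda$ does not depend on $N$.

*Proof:* The feasible powers are bounded, so Lemma 1 gives existence and uniqueness. Put $f^*=f(\mathbf p^*)$ and
$$L(\mathbf p,\boldsymbol\mu)=f(\mathbf p)-\sum_k\mu_k\log g_k(\mathbf p).$$
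For $\boldsymbol\mu\succeq0$, this function is strictly concave in $\log\mathbf p$. Small powers are strictly feasible. Hence there is $\boldsymbol\lambda^*\succeq0$ such that $L(\cdot,\boldsymbol\lambda^*)$ attains its maximum $f^*$ at $\mathbf p^*$.

Define $K(\boldsymbol\mu,\boldsymbol\lambda)=\sum_k[\mu_k\log(\mu_k/\lambda_k)-\mu_k+\lambda_k]\ge0$, with $0\log0=0$. Applying $\log z\le z-1$ to $z=\lambda_k/(2\mu_k)$ gives
$$\|\boldsymbol\lambda\|_1\le2K(\boldsymbol\mu,\boldsymbol\lambda)+2\|\boldsymbol\mu\|_1.\tag{14}$$

Let $\mathbf p^n=\mathbf p(\boldsymbol\nu^n)$ and $\lambda_k'=\lambda_k^ng_k(\mathbf p^n)$. The gradient of $L(\cdot,\boldsymbol\lambda')$ at $\mathbf p^n$ is $\nabla f(\mathbf p^n)-\boldsymbol\nu^n=0$. Therefore $L(\mathbf p^n,\boldsymbol\lambda')\ge L(\mathbf p^*,\boldsymbol\lambda')\ge f^*$. Also $\lambda_k^n-\lambda_k'\ge-\lambda_k'\log g_k(\mathbf p^n)$. For every $\boldsymbol\mu\succeq0$, it follows that
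$$K(\boldsymbol\mu,\boldsymbol\lambda^n)-K(\boldsymbol\mu,\boldsymbol\lambda')\ge\sum_k(\mu_k-\lambda_k')\log g_k(\mathbf p^n)\ge f^*-L(\mathbf p^n,\boldsymbol\mu).\tag{15}$$

Set $W(\boldsymbol\lambda)=K(\boldsymbol\lambda^*,\boldsymbol\lambda)+2\|\boldsymbol\lambda^*\|_1$ and $H_n=f^*-L(\mathbf p^n,\boldsymbol\lambda^*)\ge0$. Since $d(\boldsymbol\lambda^{n+1},\boldsymbol\lambda')\le\epsilon_n$, (14) gives
$$W(\boldsymbol\lambda^{n+1})-W(\boldsymbol\lambda')\le(e^{\epsilon_n}-1)\big(\|\boldsymbol\lambda^*\|_1+\|\boldsymbol\lambda'\|_1\big)\le2(e^{\epsilon_n}-1)W(\boldsymbol\lambda').$$
Together with (15), this yields
$$W(\boldsymbol\lambda^{n+1})\le e^{2\epsilon_n}\big(W(\boldsymbol\lambda^n)-H_n\big).$$
Dividing by $\exp(2\sum_{i\le n}\epsilon_i)$ and summing shows that $\sum_nH_n<\infty$. A finite concave function with a unique maximizer has compact superlevel sets. Thus $H_n\to0$ implies $\mathbf p^n\to\mathbf p^*$, and so $\hat{\mathbf p}^n\to\mathbf p^*$.

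Now suppose all $\epsilon_n=0$. Summing (15) with $\boldsymbol\mu=0$ and using concavity gives the first bound in (13). With $\boldsymbol\mu=\boldsymbol\lambda^*$, (14) and (15) give
$$\|\boldsymbol\lambda^N\|_1\le\Lambda:=2K(\boldsymbol\lambda^*,\boldsymbol\lambda^0)+2\|\boldsymbol\lambda^*\|_1.$$
Convexity of $\log g_k$ in $\log\mathbf p$ gives $N\log g_k(\bar{\mathbf p}^N)\le\log(\lambda_k^N/\lambda_k^0)$, which proves the second bound. ■

Once both kinds of constraint are present, no uniform guarantee like Corollary 1 is possible, even at curvature 1. The following is proved in Appendix D.

*Proposition 1:* Fix $\kappa>1$. With weighted logarithmic utilities, power limits, and interference limits $\mathbf q^m=\kappa\boldsymbol\eta$, every $t$-round algorithm has power error at least $\frac12\log2$ on some network with $2t+3$ links.

### B. Optimization under a Spectral Radius Constraint

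Fix $\rho\in(0,1)$, and write $\operatorname{spr}$ for spectral radius and $\mathbf D(\boldsymbol\gamma)=\operatorname{diag}(\boldsymbol\gamma)$. The remaining problem of [1] is
$$\text{maximize }\sum_iU_i(\gamma_i)\quad\text{subject to }\operatorname{spr}(\mathbf G\mathbf D(\boldsymbol\gamma))\le\rho.\tag{16}$$
In the next algorithm, $\mathbf p$ denotes pilot powers. Receivers obtain $\mathbf G\mathbf p$ by subtracting the known noise power. The resulting SIR targets can then be realized by [2].

*Algorithm 3*—**Utility Maximization for Fixed $\rho$:**

Initialize: Arbitrary $\mathbf p,\mathbf s\succ0$.

1) Compute $\mathbf q=\mathbf G\mathbf p/\rho$ and $\mathbf r=\mathbf G^T\mathbf s/\rho$.
2) Set $\gamma_i[t]=(U_i')^{-1}(q_ir_i)$.
3) Update $p_i\leftarrow\sqrt{p_i\gamma_i[t]q_i}$ and $s_i\leftarrow\sqrt{s_i\gamma_i[t]r_i}$.

Continue: $t:=t+1$.

*Theorem 5:* Let $M\ge2$, let $\mathbf G$ be irreducible, and let all $U_i\in\mathcal U(1,\infty)$. If (16) has an optimal solution, then $\boldsymbol\gamma[t]$ converges to an optimal solution.

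*Proof:* Let $T$ send $\mathbf z=(\log p_i,\log s_i)_i$ to $(\log(\gamma_iq_i),\log(\gamma_ir_i))_i$, computed by Steps 1 and 2. By (18), $T$ is nonexpansive in the maximum norm. The algorithm is $\mathbf z\leftarrow(\mathbf z+T\mathbf z)/2$.

The function $\log\operatorname{spr}(\mathbf G\mathbf D(\boldsymbol\gamma))$ is convex in $\log\boldsymbol\gamma$ [15]. Its $i$th partial derivative in these coordinates is $s_iq_i/\mathbf s^T\mathbf q$, where $\mathbf s$ and $\mathbf q$ are left and right Perron vectors. The constraint is strictly feasible and is active at any optimum. After rescaling $\mathbf s$, the KKT conditions therefore read
$$\mathbf G\mathbf D(\boldsymbol\gamma)\mathbf q=\rho\mathbf q,\qquad\mathbf s^T\mathbf G\mathbf D(\boldsymbol\gamma)=\rho\mathbf s^T,\qquad\gamma_iU_i'(\gamma_i)=s_iq_i.$$
With $\mathbf p=\mathbf D(\boldsymbol\gamma)\mathbf q$, these are exactly the fixed-point equations of $T$. In particular, $T$ has a fixed point.

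We use the following theorem of Cominetti, Soto and Vaisman [16]. If $T$ is a nonexpansive self-map of a bounded convex set $\mathcal C$ in a normed space, then the iterates $\mathbf z_{t+1}=(\mathbf z_t+T\mathbf z_t)/2$ satisfy
$$\|\mathbf z_t-T\mathbf z_t\|\le2\operatorname{diam}(\mathcal C)/\sqrt{\pi t}.$$
Apply it to a closed ball that is centered at a fixed point and contains $\mathbf z_0$. The iterates have a cluster point, and the bound shows that this point is fixed. Their distance to any fixed point is nonincreasing, so the whole sequence converges. ■

## V. Conclusion

For power-constrained SIR assignment with curvature in $[a,b]$ and optimal ROT at most $\kappa$, the sign of $(b-3)(\kappa-1)-a$ decides whether local communication can give arbitrary accuracy uniformly over networks. An undamped power-load iteration attains the optimal worst-case rate. For general utilities that are concave in log-SIR, the other formulations of [1] can also be solved without tuning step sizes, under the assumptions of Section IV.

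We do not claim optimal rates for Algorithms 2 and 3. It remains open whether the inner loop of Algorithm 2 can be removed without introducing a step size, and how the threshold changes under geometric path loss.

## Appendix A: Proof of Lemma 3

For (a), drop the index $i$ and suppose by symmetry that $\hat q>\hat q'$. Then $\hat q'$ is not clipped, so
$$\hat q'=q'\ge\eta+e^{-E}(q-\eta)\ge\eta+e^{-E}(\hat q-\eta).$$
Dividing by $\hat q\le\kappa\eta$ gives $\hat q'/\hat q\ge e^{-E}+(1-e^{-E})/\kappa=e^{-h(E)}$.

For (b), write $\Delta z=\log z-\log z'$. If both inputs are capped, then $s=p_i^mU_i'(p_i^m/q)/q^2$. By (1), for some $R\in[a,b]$,
$$\Delta p=0,\qquad\Delta s=(R-2)\Delta q.\tag{17}$$
The claim follows from $|R-2|\le\max\{1,b-2\}$ and $x\le x/b+(1-1/b)y$. This case includes $r=r'=0$.

If both inputs are free, (1) gives $\Delta\gamma=-\phi(\Delta q+\Delta r)$ for some $\phi\in[1/b,1/a]\subseteq[0,1]$. Since $p=\gamma q$ and $s=\gamma r$,
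$$\Delta p=(1-\phi)\Delta q-\phi\Delta r,\qquad\Delta s=-\phi\Delta q+(1-\phi)\Delta r.\tag{18}$$
This identity also holds for $b=\infty$. Because $x\le y$, the resulting bound on $|\Delta p|$ is largest at $\phi=1/a$, and the bound on $|\Delta s|$ is largest at $\phi=1/b$.

Finally, suppose one input is free and the other capped. By continuity, the segment joining them in $(\log q,\log r)$ contains an input that is both. If it lies at fraction $\tau$ of the segment, apply the preceding cases with bounds $\tau(x,y)$ and $(1-\tau)(x,y)$. The claimed bounds are positively homogeneous in $(x,y)$, so adding the two estimates proves them. ■

## Appendix B: Proof of Lemma 4

Both factors in the first equation of (10) are positive for $w\ge\omega_1$, so $m>0$. Their product is at least $1>\theta$ for $w\ge1$, so $\omega_1<1$.

The left side of the second equation is increasing for $w\ge(a-1)\theta/a$, and this interval contains both 1 and $\omega_2$. Hence $\omega_2-1$ has the sign of
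$$\theta\max\{b-2,0\}-a+(a-1)\theta.$$
For $b\ge2$ this equals $[(b-3)(\kappa-1)-a]/\kappa$. For $b<2$ both expressions are negative. This proves the sign claim.

Let $\Psi_0$ be (6) with $h(E)$ replaced by $\theta E$, and let $\mathbf v=(1,m)$. The definition of $\omega$ gives
$$\theta/b+(1-1/b)m\le\omega m,\qquad(b-2)\theta\le\omega m,$$
with equality in at least one. Together with the definition of $m$, this shows $\Psi_0(\mathbf v)=\omega\mathbf v$. The map $\Psi_0$ is monotone and positively homogeneous, and $\Psi\preceq\Psi_0$. This proves (11).

*Lower bounds.* By (5), for $0<c\le\theta$,
$$\Psi(c\mathbf v)\succeq\omega c\Big(1-\frac c{8\theta}\Big)\mathbf v.$$
Choose $0<c_0\le\min\{D,D/m,\theta\}$. If $\omega>1$, decrease $c_0$ until $\omega(1-c_0/(8\theta))\ge1$. Then $E_t\ge c_0$ for all $t$, while $E_t\le D$.

If $\omega\le1$, then $E_t\ge c_t$, where $c_{t+1}=\omega c_t(1-c_t/(8\theta))$. For $\omega<1$, the $c_t$ are summable, so $\prod_t(1-c_t/(8\theta))>0$ and $c_t=\Omega(\omega^t)$. For $\omega=1$,
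$$\frac1{c_{t+1}}-\frac1{c_t}=\frac1{8\theta-c_t}\le\frac1{7\theta},$$
so $c_t=\Omega(1/t)$.

*Upper bound at $\omega=1$.* Here $b>3$ and $m\le a$. Put $u(c)=\theta c-h(c)$. From (6) and $\Psi_0(\mathbf v)=\mathbf v$,
$$\Psi(c\mathbf v)\preceq\Big(c,\ cm-\frac{u(c)}b\Big).$$
Applying $\Psi$ again gives
$$\Psi^2(c\mathbf v)\preceq\Big(c-\frac{u(c)}{ab},\ cm-\frac{u(c)}b\Big)\preceq\Big(c-\frac{u(c)}{ab}\Big)\mathbf v.$$
Set $C_0=D\max\{1,1/m\}$ and $C_{n+1}=C_n-u(C_n)/(ab)>0$. Then $E_{2n}\le C_n$. Since $h''$ is continuous and negative, there is $k>0$ with $u(c)/(ab)\ge kc^2$ on $[0,C_0]$. Hence $1/C_{n+1}\ge1/C_n+k$, and $E_t=O(1/t)$. ■

## Appendix C: Curvature of the Rate Utilities

Write $\ell=\log(1+c\gamma)$ with $c>0$, so that the rate in [1] is proportional to $\ell$. An $\alpha$-fair rate utility has $U'(\gamma)$ proportional to $\ell^{-\alpha}e^{-\ell}$. Its curvature is
$$R_\alpha=(\alpha+\ell)\frac{1-e^{-\ell}}{\ell}.$$
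The inequalities $e^\ell\ge1+\ell$ and $\tanh(\ell/2)\le\ell/2$ give
$$\frac1{1+\ell}\le\frac{1-e^{-\ell}}\ell\le\frac2{2+\ell}.$$
Thus $1\le R_\alpha\le\max\{\alpha,2\}$ for $\alpha\ge1$.

The pseudo-linear utility is $\log(e^{\zeta\ell}-1)$, where $\zeta$ is the bandwidth share divided by $\log2$. The share $1/10$ used in [1] gives $\zeta<1$. The curvature is
$$(1-e^{-\ell})\Big(1+\frac{\zeta}{e^{\zeta\ell}-1}\Big).$$
This decreases in $\zeta$, equals 1 at $\zeta=1$, and tends to $R_1\le2$ as $\zeta\to0$.

## Appendix D: Proof of Proposition 1

Let $n=2t+2$ and take links $0,\dots,n$ with $U_j=\delta^j\log\gamma$. Set $G_{j,j-1}=G_{j,j-2}=1$ whenever the indices exist, and set all other gains to zero. Let every noise equal $\eta=2/(\kappa-1)$, so that $q_j^m=\eta+2$. Put $p_j^m=3$ for $j\ge1$. The two instances have $p_0^m=c\in\{1,3/2\}$ and the same initial values.

Consider the vector with $p_j=c$ for even $j<n$, $p_j=2-c$ for odd $j<n$, and $p_n=3$. It is feasible. The interference limits at links $2,\dots,n$ and the power limits at links $0$ and $n$ are active.

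Let $\mu_j$ be the power multipliers, and let $\tau_j$ be $\delta^j/q_j$ plus the interference multiplier of link $j$. By (3), stationarity reads
$$\delta^j/p_j=\tau_{j+1}+\tau_{j+2}+\mu_j,\qquad\tau_{n+1}=\tau_{n+2}=0.$$
Set $\mu_j=0$ for $1\le j<n$ and solve backward. This gives $\tau_{j+1}=\delta^j/p_j+O(\delta^{j+1})$, which exceeds $\delta^{j+1}/q_{j+1}$ for small $\delta$. Give links 0 and 1 zero interference multipliers. The remaining equations give $\mu_0=1/c-O(\delta)>0$ and $\mu_n=\delta^n/3>0$.

The KKT conditions hold, so the vector is optimal. It is unique by the argument of Lemma 1. Link $n-1$ is more than $t$ hops from link 0, and its optimal power is 1 in one instance and $1/2$ in the other. Its common output therefore has error at least $\frac12\log2$ in one of them. ■
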